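\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\R}{{\mathbb R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{dfn}[thm]{Definition}
\newdefinition{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{\sc Short proofs of convergence and comparison results for proper weak regular multisplittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A proper multisplitting combines several splittings of a rectangular matrix $A$ into one iteration for the least squares solution of minimum norm. Giri and Mishra proved that a proper weak regular multisplitting of a semimonotone matrix induces a unique convergent proper weak regular splitting, provided that the range of every weighting matrix lies in the range of $A^T$. We give a short, self-contained proof. The range hypothesis forces $A$ to have full column rank, and the vector of row sums of $A^{\dagger}$ then certifies convergence. For proper weak regular multisplittings of semimonotone matrices of any rank, the same argument gives a necessary and sufficient condition for an induced splitting to exist. We also prove the comparison theorems of Giri and Mishra for these multisplittings directly, without the range hypothesis. The comparison of two multisplittings retains their assumption $A\geq0$.
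\end{abstract}

\begin{keyword}
Moore-Penrose inverse; Semimonotone matrix; Proper multisplitting; Induced splitting; Convergence theorem; Comparison theorem.

{\it AMS subject classifications:} 15A09, 65F10
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b\in\R^m$. The least squares solution of minimum norm of the system
\begin{equation}\label{system}
Ax=b
\end{equation}
is $A^{\dagger}b$, where $A^{\dagger}$ is the Moore-Penrose inverse of $A$. To compute it iteratively, Berman and Plemmons \cite{bp} used splittings $A=U-V$ in which $U$ has the same range and the same null space as $A$. Such a splitting is called {\it proper}. The associated scheme $x^{i+1}=U^{\dagger}Vx^i+U^{\dagger}b$ tends to $A^{\dagger}b$ from every initial vector when the spectral radius $\rho(U^{\dagger}V)$ is less than $1$, and the splitting is then called {\it convergent}. With inequalities read entrywise, a proper splitting is called\\
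(i) {\it proper regular} if $U^{\dagger}\geq0$ and $V\geq0$,\\
(ii) {\it proper weak regular} if $U^{\dagger}\geq0$ and $U^{\dagger}V\geq0$.\\
These names are from Jena {\it et al.} \cite{jmp}. The matrix $A$ is {\it semimonotone} if $A^{\dagger}\geq0$, and {\it monotone} if it is also square and nonsingular.

For nonsingular matrices, O'Leary and White \cite{ow} proposed to run several splittings in parallel and to average the results, and they proved convergence for weak regular splittings of a monotone matrix. Elsner \cite{elsner} treated the averaged iteration as a single weak regular splitting and obtained upper and lower bounds for its spectral radius. Climent and Perea \cite{cp} carried the method and its convergence theorem over to rectangular matrices. Given proper splittings $A=U_k-V_k$ and non-negative diagonal weights $E_k$ with sum $I$, their scheme is
\begin{equation}\label{scheme}
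x^{i+1}=Hx^i+Gb,\qquad H=\sum_{k=1}^pE_kU_k^{\dagger}V_k,\qquad G=\sum_{k=1}^pE_kU_k^{\dagger}.
\end{equation}

Giri and Mishra \cite{gm} asked whether (\ref{scheme}) comes from one proper splitting. Their main theorem (Theorem 5.5, \cite{gm}) says that it comes from a unique one, which is convergent and proper weak regular, if $A$ is semimonotone, every $A=U_k-V_k$ is proper weak regular, and the range of every $E_k$ lies in that of $A^T$. Their proof takes $\rho(H)<1$ from \cite{cp}, shows that $H$ commutes with $A^{\dagger}A$, verifies the four Penrose equations, and checks two inclusions of null spaces. Mishra \cite{mishra} argues in a similar way for alternating iterations. The comparison theorems for multisplittings in \cite{gm} are then obtained by applying earlier comparison theorems to the induced splitting.

In this article we prove the main theorem of \cite{gm} without any of those four steps. Since the weights add up to $I$, the range hypothesis just says that $A^{\dagger}A=I$. Convergence is then read off from the row sums of $A^{\dagger}$, and the properties of the induced splitting follow by cancellation. We use neither the Perron-Frobenius theorem nor any earlier result on splittings. The comparison theorems are proved without the induced splitting, and for that reason they hold without the range hypothesis.

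Several of the devices are borrowed from the nonsingular theory. Testing an iteration matrix on the row sums of $A^{-1}$ is familiar there; see, for instance, Frommer and Szyld \cite{fs}. The formula $B=A(I-H)^{-1}$ and the uniqueness argument are standard (see Lanzkron {\it et al.} \cite{lrs}), and are also used in \cite{gm}. Comparing splittings through matrix powers multiplied by $A^{-1}$ goes back at least to Csordas and Varga \cite{cv}, and Seidman {\it et al.} \cite{ssa} prove a comparison theorem without Perron-Frobenius theory.

The article is arranged as follows. Section 2 fixes the notation and records two identities. Section 3 contains the proof of the main theorem. Section 4 treats matrices of arbitrary rank, Section 5 deals with comparison theorems, and Section 6 concludes. Results of \cite{gm} are numbered as in its arXiv version.

\section{Preliminaries}

We write $R(X)$ and $N(X)$ for the range and the null space of a matrix $X$, and $e$ for a vector of ones of the appropriate size. For vectors, $x>y$ means strict inequality in every entry. Recall that $XX^{\dagger}X=X$ and $X^{\dagger}XX^{\dagger}=X^{\dagger}$, and that $XX^{\dagger}$ and $X^{\dagger}X$ are the orthogonal projections onto $R(X)$ and $R(X^T)=N(X)^{\perp}$, respectively (see \cite{bg}). Throughout, $P=A^{\dagger}A$. Every proper splitting $A=U-V$ therefore satisfies
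\begin{equation}\label{proper}
U^{\dagger}U=P,\qquad UU^{\dagger}=AA^{\dagger},\qquad U^{\dagger}AA^{\dagger}=U^{\dagger}.
\end{equation}

\begin{dfn}\textnormal{(Definition 5.2, \cite{gm})}\\
A proper multisplitting of $A\in\R^{m\times n}$ is a family $(U_k,V_k,E_k)_{k=1}^p$ in which each $A=U_k-V_k$ is a proper splitting, and the $E_k$ are non-negative diagonal $n\times n$ matrices with $\sum_kE_k=I$. It is proper weak regular if each of its splittings is.
\end{dfn}

The matrices $H$ and $G$ are always those of (\ref{scheme}). Both are non-negative for a proper weak regular multisplitting. A proper splitting $A=B-C$ is said to be {\it induced} by $H$ if $B^{\dagger}C=H$.

The following identities appear in \cite{cp} and \cite{gm}. We prove them for completeness.

\begin{lem}\label{identities}
For every proper multisplitting of $A$,
\begin{equation}\label{id}
H=P-GA\qquad\text{and}\qquad G=(I-H)A^{\dagger}.
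\end{equation}
\end{lem}

\begin{proof}
By (\ref{proper}), $U_k^{\dagger}V_k=P-U_k^{\dagger}A$, and hence $U_k^{\dagger}V_kA^{\dagger}=A^{\dagger}-U_k^{\dagger}$. Multiply both equations on the left by $E_k$ and add over $k$.
\end{proof}

We also need the following classical test.

\begin{lem}\label{test}
If $X\geq0$ is square and $Xx<x$ for some $x>0$, then $\rho(X)<1$.
\end{lem}

\begin{proof}
With $D=\operatorname{diag}(x)$, the non-negative matrix $D^{-1}XD$ has all its row sums less than $1$.
\end{proof}

\section{The splitting induced by a proper multisplitting}

We now prove the main theorem. The last assertion below is Theorem 5.7 of \cite{gm}, which needs only one further line.

\begin{thm}\label{main}\textnormal{(Theorems 5.5 and 5.7, \cite{gm})}\\
Let $(U_k,V_k,E_k)_{k=1}^p$ be a proper weak regular multisplitting of a semimonotone matrix $A\in\R^{m\times n}$, with $R(E_k)\subseteq R(A^T)$ for every $k$. Then $\rho(H)<1$, and $H$ induces exactly one proper splitting $A=B-C$. This splitting is convergent and proper weak regular, with
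$$B=A(I-H)^{-1}\qquad\text{and}\qquad B^{\dagger}=G.$$
If $A\geq0$, it is proper regular.
\end{thm}

\begin{proof}
Every $v\in\R^n$ equals $\sum_kE_kv$ and so lies in $R(A^T)$. Thus $A$ has full column rank, and $P=I$.

Since $U_k^{\dagger}U_k=I$, the non-negative matrix $U_k^{\dagger}$ has no zero row. So $U_k^{\dagger}e>0$ for all $k$, and averaging gives $Ge>0$. By (\ref{id}), the vector $x=A^{\dagger}e\geq0$ satisfies
$$x=Hx+Ge>Hx\geq0.$$
Hence $\rho(H)<1$ by Lemma \ref{test}.

Put $B=A(I-H)^{-1}$ and $C=B-A=BH$. The matrix $B$ has the range of $A$ and full column rank, so this splitting is proper and $B^{\dagger}B=I$. Using (\ref{proper}) for $B$, and then (\ref{id}), we get
$$B^{\dagger}C=H\geq0,\qquad B^{\dagger}=B^{\dagger}AA^{\dagger}=(I-H)A^{\dagger}=G\geq0.$$
So the splitting is induced by $H$, convergent and proper weak regular. If $A\geq0$, then $C=A(H+H^2+\cdots)\geq0$.

Finally, if a proper splitting $A=\tilde B-\tilde C$ is induced by $H$, then $\tilde BH=\tilde B\tilde B^{\dagger}(\tilde B-A)=\tilde B-A$. Thus $\tilde B(I-H)=A$, that is, $\tilde B=B$.
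\end{proof}

For a nonsingular matrix the range hypothesis holds automatically, and we recover the classical statement.

\begin{cor}\textnormal{(\cite{ow}, \cite{elsner})}\\
For a weak regular multisplitting of a monotone matrix $A$, the matrix $G$ is nonsingular, and $A=G^{-1}-G^{-1}H$ is a convergent weak regular splitting.
\end{cor}

\section{Matrices of arbitrary rank}

The first line of the proof shows that Theorem \ref{main} never applies to a matrix with dependent columns. This section shows what the same argument gives for such matrices. It is not needed for Theorem \ref{main}.

The only obstacle to the convergence proof is that $Ge$ may have zero entries. A small shift of the test vector overcomes it, and reproves the theorem of Climent and Perea.

\begin{thm}\label{conv}\textnormal{(Theorem 4, \cite{cp})}\\
For every proper weak regular multisplitting of a semimonotone matrix, $\rho(H)<1$.
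\end{thm}

\begin{proof}
For $\varepsilon>0$, let $x=A^{\dagger}e+\varepsilon e>0$. By (\ref{id}),
$$x-Hx=Ge+\varepsilon(e-He).$$
If $(Ge)_i>0$, the $i$th entry of this vector is positive for small $\varepsilon$. If $(Ge)_i=0$, then row $i$ of every non-negative matrix $E_kU_k^{\dagger}$ is zero. So row $i$ of $H$ is zero, and the $i$th entry equals $\varepsilon$. Lemma \ref{test} therefore applies for small $\varepsilon$.
\end{proof}

The next result gives the exact condition under which the conclusions of Theorem \ref{main} hold.

\begin{thm}\label{exact}
Let $(U_k,V_k,E_k)_{k=1}^p$ be a proper weak regular multisplitting of a semimonotone matrix $A\in\R^{m\times n}$. Then $H$ induces a proper splitting of $A$ if and only if $R(G)\subseteq R(A^T)$. In that case all the conclusions of Theorem \ref{main} hold.
\end{thm}

\begin{proof}
By Theorem \ref{conv}, we may put $B=A(I-H)^{-1}$ and $C=B-A=BH$. The uniqueness argument in Theorem \ref{main} does not use the rank of $A$, so this is the only candidate for an induced splitting. By (\ref{id}), $H$ vanishes on $N(A)$, whence $N(B)=(I-H)N(A)=N(A)$. Also $R(B)=R(A)$. So the splitting is proper, and (\ref{proper}) gives
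$$B^{\dagger}C=PH,\qquad B^{\dagger}=B^{\dagger}AA^{\dagger}=P(I-H)A^{\dagger}=PG.$$
The two identities (\ref{id}) show that $PH=H$ if and only if $PG=G$, that is, if and only if $R(G)\subseteq R(A^T)$. In that case $B^{\dagger}C=H\geq0$ and $B^{\dagger}=G\geq0$. If moreover $A\geq0$, then $C=A(H+H^2+\cdots)\geq0$.
\end{proof}

The condition holds, for instance, whenever each $E_k$ commutes with $P$, because $PU_k^{\dagger}=U_k^{\dagger}$. The following example shows that it is strictly weaker than the hypothesis of Theorem \ref{main}, and that it can fail.

\begin{ex}
Let $A=(1~~1)$, $U_1=A$ and $U_2=2A$. Then $A^{\dagger}=(1/2,\,1/2)^T\geq0$, and both splittings are proper regular. For $E_1=E_2=\frac12I$, we have $G=(3/8,\,3/8)^T$. So $H$ induces the splitting with $B=\frac43A$, although $R(E_k)\not\subseteq R(A^T)$. For $E_1=\operatorname{diag}(1,0)$ and $E_2=\operatorname{diag}(0,1)$, we have $G=(1/2,\,1/4)^T\notin R(A^T)$. The scheme (\ref{scheme}) still converges, but $H$ induces no proper splitting.
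\end{ex}

\section{Comparison of proper multisplittings}

Since an induced splitting need not exist, we work directly with (\ref{id}). Let $\|\cdot\|$ be the maximum absolute row sum norm, so that $0\leq X\leq Y$ implies $\|X\|\leq\|Y\|$. We use the standard facts $\rho(X)=\lim_j\|X^j\|^{1/j}$ and $\rho(XY)=\rho(YX)$ (see \cite{hj}).

We first compare a multisplitting with a single splitting.

\begin{thm}\label{single}
Let $(U_k,V_k,E_k)_{k=1}^p$ be a proper weak regular multisplitting of a semimonotone matrix $A\in\R^{m\times n}$, and let $A=U-V$ be a proper splitting with $VU^{\dagger}\geq0$.\\
$(i)$ If $U^{\dagger}\leq G$, then $\rho(H)\leq\rho(U^{\dagger}V)$.\\
$(ii)$ If $U^{\dagger}\geq G$, then $\rho(U^{\dagger}V)\leq\rho(H)$.
\end{thm}

\begin{proof}
Put $T=VU^{\dagger}\geq0$, so that $\rho(T)=\rho(U^{\dagger}V)$. By (\ref{proper}) and (\ref{id}),
$$A^{\dagger}T=A^{\dagger}(U-A)U^{\dagger}=A^{\dagger}-U^{\dagger},\qquad HA^{\dagger}=A^{\dagger}-G.$$

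$(i)$ Here $HA^{\dagger}\leq A^{\dagger}T$. As $H$, $T$ and $A^{\dagger}$ are non-negative, induction gives $0\leq H^jA^{\dagger}\leq A^{\dagger}T^j$ for all $j\geq1$. Since $H=HA^{\dagger}A$ by (\ref{id}),
$$\|H^j\|\leq\|H^jA^{\dagger}\|\,\|A\|\leq\|A^{\dagger}\|\,\|A\|\,\|T^j\|.$$
Take $j$th roots and let $j\to\infty$.

$(ii)$ Here $A^{\dagger}T\leq HA^{\dagger}$, so $0\leq A^{\dagger}T^j\leq H^jA^{\dagger}$ for all $j\geq1$. Since $R(V)\subseteq R(A)$, we have $T=AA^{\dagger}T$. Hence $\|T^j\|\leq\|A\|\,\|A^{\dagger}\|\,\|H^j\|$, and we conclude as before.
\end{proof}

Each entry of $G$ is a convex combination of the corresponding entries of the $U_k^{\dagger}$, and a proper regular splitting has $VU^{\dagger}\geq0$. We thus obtain Theorem 5.9 of \cite{gm}, with neither its range hypothesis nor its hypothesis that $\overline U^{\dagger}$ has positive row sums. For nonsingular matrices, these bounds are due to Elsner \cite{elsner}.

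\begin{cor}\label{bounds}
Let $(U_k,V_k,E_k)_{k=1}^p$ be a proper weak regular multisplitting of a semimonotone matrix $A$.\\
$(i)$ If $A=\overline U-\overline V$ is proper regular and $\overline U^{\dagger}\leq U_k^{\dagger}$ for all $k$, then $\rho(H)\leq\rho(\overline U^{\dagger}\overline V)$.\\
$(ii)$ If $A=\underline U-\underline V$ is proper regular and $U_k^{\dagger}\leq\underline U^{\dagger}$ for all $k$, then $\rho(\underline U^{\dagger}\underline V)\leq\rho(H)$.
\end{cor}

We turn to two multisplittings of the same matrix. The next result contains Theorems 5.11 and 5.13 of \cite{gm}. It drops their range hypothesis and compares the iteration matrices entry by entry.

\begin{thm}\label{two}
Let $(U_k^{(i)},V_k^{(i)},E_k)_{k=1}^p$, $i=1,2$, be proper weak regular multisplittings of a non-negative semimonotone matrix $A\in\R^{m\times n}$, and let $H_i$, $G_i$ be their matrices (\ref{scheme}). Suppose that either\\
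$(i)$ $V_k^{(1)}\leq V_k^{(2)}$ for all $k$, or\\
$(ii)$ $[U_k^{(1)}]^{\dagger}\geq[U_k^{(2)}]^{\dagger}$ for all $k$.\\
Then $0\leq H_1\leq H_2$ and $\rho(H_1)\leq\rho(H_2)<1$.
\end{thm}

\begin{proof}
Condition $(i)$ implies $(ii)$, because $V_k^{(2)}-V_k^{(1)}=U_k^{(2)}-U_k^{(1)}$ and so, by (\ref{proper}),
$$[U_k^{(1)}]^{\dagger}-[U_k^{(2)}]^{\dagger}=[U_k^{(1)}]^{\dagger}\big(V_k^{(2)}-V_k^{(1)}\big)[U_k^{(2)}]^{\dagger}.$$
Condition $(ii)$ gives $G_1\geq G_2$. By (\ref{id}),
$$H_2-H_1=(G_1-G_2)A\geq0.$$
Thus $0\leq H_1^j\leq H_2^j$ for all $j$, whence $\rho(H_1)\leq\rho(H_2)$. Theorem \ref{conv} gives $\rho(H_2)<1$.
\end{proof}

\begin{remark}
It is noted in \cite{gm} that $A\geq0$ may be replaced by $G^{\dagger}\geq0$ in Theorems 5.7 and 5.11 there. This also follows from the above. If $R(G)\subseteq R(A^T)$ and $G^{\dagger}\geq0$, then the induced splitting has $C=G^{\dagger}H\geq0$, and so is proper regular. Now suppose that, in Theorem \ref{two}, these two conditions hold for one of $G_1$, $G_2$ in place of $A\geq0$. We still have $G_1\geq G_2$. Applying Theorem \ref{single} to that induced splitting and the other multisplitting gives $\rho(H_1)\leq\rho(H_2)<1$.
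\end{remark}

\section{Conclusions}

For proper weak regular multisplittings of a semimonotone matrix, the convergence and comparison results of \cite{gm} all follow from the two identities (\ref{id}). Applying the second identity to the vector of ones proves convergence, and the induced splitting is then obtained by cancellation (Theorem \ref{main}). The range hypothesis of \cite{gm} amounts to full column rank. For the existence of an induced splitting it can be weakened to $R(G)\subseteq R(A^T)$, and no further (Theorem \ref{exact}). For the comparison results in Corollary \ref{bounds} and Theorem \ref{two} it can be omitted.

\end{document}
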